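# A Short Proof of a Corrected Error Bound for the ASKIT Treecode

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ASKIT treecode compresses the off-diagonal blocks of a kernel matrix using nested interpolative decompositions of sampled rows. March, Xiao, Tharakan, Yu, and Biros stated a bound on its error in which the passage up the tree costs only logarithmic factors. We show that this bound is false. For a Gaussian kernel of any bandwidth, there are $N$ points on which every choice of $s$ skeleton points incurs error at least of order $\sqrt{N/s}\,\sigma_{s+1}(K)$.

We then prove a corrected bound, using one estimate at a single node and one telescoping sum. It keeps the original interpolation constant and spectral factor, and it has no sampling term. For worst-case weights it has two new factors: $\sqrt N$ and the growth of the skeleton weights. Neither can be dropped. For random weights the factor $\sqrt N$ disappears, and the original inequality holds in mean square when the growth is moderate.

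## 1. INTRODUCTION

Let $K_{ij}=\mathcal K(x_i,x_j)$ be the kernel matrix of $N$ points. ASKIT [10, 11] replaces $K$ by a matrix $\tilde K$ that is cheap to apply. It uses a tree with $m$ points per leaf, $s$ skeleton points per node, and $\ell$ sampled rows per node. We study the error $\epsilon_A=\|Kw-\tilde Kw\|$ for a weight vector $w$.

**Motivation.** Write $D=\log_2(N/m)$. The main result of March et al. [11, Theorem 2] asserts that

$$\epsilon_A\le (c_{samp}+c_{id})\,D\,\gamma(s+1)\,\sigma_{s+1}(K)\,\|w\|, \tag{1}$$

where $\gamma(s+1)\le 1$ is a ratio of singular values recalled in §3, and

$$c_{samp}=2+\Big(1+6\frac{N-m}{\ell}\Big)^{1/2},\qquad c_{id}=\big(1+ms(m-s)\big)^{1/2}+D\,(1+2s^3)^{1/2}.$$

One would like a simple proof of (1). **We do not prove (1) as stated, because it is false.** We disprove it and give a simple proof of a replacement for the same algorithm.

**Contributions.**

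- We bound $\|K-\tilde K\|_F$ in terms of $c_{id}\,\gamma(s+1)\sigma_{s+1}(K)$ (Theorem 1). The proof follows one column of $K$ up the tree. A column meets one node per level, so no induction over matrix blocks is needed.
- We refute (1) for the Gaussian kernel when $\ell$ is large, however the skeletons and their weights are chosen (Theorem 2).
- We refute (1) for $\ell$ as small as a multiple of $\log N$, using a positive definite matrix on which the skeleton weights grow exponentially with $D$ (Theorem 3).

**Related work.** Theorem 2 realizes with a Gaussian kernel the "rank one plus identity" obstruction to column selection, due to Deshpande and Rademacher [6] and Boutsidis, Drineas, and Magdon-Ismail [2]. Our step from sampled rows to all rows follows Chiu and Demanet [4, Lemma 2.2 and Corollary 2.4]. We then average over the sample to remove the dependence on $N/\ell$.

Telescoping over levels is standard for matrices with nested bases. For orthonormal bases, Kressner, Massei, and Robol [9] give a spectral norm bound with a factor $\sqrt N$, and Amsel et al. [1] prove quasi-optimality in the Frobenius norm. Cai et al. [3] analyze a different construction with interpolative bases. Gillman, Young, and Martinsson [7] note that errors are hard to track across levels when the bases are not orthonormal. Merging skeletons is a form of tournament pivoting, for which Demmel et al. [5] give bounds exponential in the depth. We know of no earlier correction of (1).

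**Limitations.** As in [11], we treat a balanced binary tree, a fixed rank, uniform sampling, and one neighbor per point ($\kappa=1$). Our growth factor can be computed after skeletonization, but our a priori bound on it is generally exponential in $D$. The counterexamples are large and artificial, and they do not bear on the experiments in [11].

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The submatrix of $K$ with rows $T$ and columns $C$ is $K(T,C)$, and $A_T$ consists of the rows $T$ of $A$. Coordinate vectors are $e_j$, and $\mathbf 1$ is a vector of ones. Singular values beyond the size of a matrix are zero.

## 2. METHODOLOGY

### 2.1 Interpolative Decompositions

Let $B$ have $q\ge s$ columns, and fix $f\ge1$. An *interpolative decomposition* (ID) consists of a set $S$ of $s$ columns and an $s\times q$ matrix $P$ such that

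$$P(:,S)=I,\qquad |P_{ij}|\le f,\qquad \|B-B(:,S)P\|\le\theta_q\,\sigma_{s+1}(B), \tag{2}$$

where $\theta_q=(1+f^2s(q-s))^{1/2}$. Strong rank-revealing QR produces such a pair [8, §3]. If $B$ has rank below $s$, we take an exact ID of that rank and add columns that represent themselves.

The constant used in [11] corresponds to $f=\sqrt q$. Columns of maximum volume, with least-squares coefficients, give $f=1$. For $s=1$, this is ordinary pivoted QR.

Let $Q$ be the $q\times q$ matrix with $P$ in the rows $S$ and zeros elsewhere, so that $B(:,S)P=BQ$. The nonzero columns of $I-Q$ consist of an identity matrix and $s(q-s)$ further entries of size at most $f$. Hence

$$\|I-Q\|\le\theta_q. \tag{3}$$

### 2.2 ASKIT

Let $N=2^Dm$ and $1\le s\le m$. A *node* is a vertex of the tree other than the root, identified with its set of points.

**Skeletonization.** The *candidates* $C_\alpha$ of a leaf $\alpha$ are its $m$ points. The candidates of an internal node are the $2s$ skeleton points of its children. Independently of other nodes, $\alpha$ draws a uniformly random set $T_\alpha$ of $\min(\ell,n_\alpha)$ of the $n_\alpha=N-|\alpha|$ points outside it. An ID of $K(T_\alpha,C_\alpha)$ gives its skeleton and the matrix $Q_\alpha$.

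The *skeleton weights* $W_\alpha w$ are obtained by applying $Q_\alpha$ to the weights on $C_\alpha$. These are the original weights at a leaf and the children's skeleton weights at an internal node. We pad all vectors with zeros to length $N$.

**Evaluation.** Interactions within a leaf are exact. For points $i,j$ in different leaves,

$$\tilde K_{ij}=(KW_\alpha e_j)_i, \tag{4}$$

where $\alpha$ is the largest node containing $j$ but not $i$.

## 3. THEORY

**Matrix blocks.** Let $G_\alpha=K(\alpha^c,\alpha)$ and $L_\alpha=K(:,\alpha)$. Following [11], and reading $0/0$ as $0$, set

$$\gamma(s+1)=\max_\alpha\frac{\sigma_{s+1}(G_\alpha)}{\sigma_{s+1}(L_\alpha)},\qquad \sigma_*=\gamma(s+1)\,\sigma_{s+1}(K).$$

Passing to a submatrix cannot increase a singular value. Thus $\gamma(s+1)\le1$, and $\sigma_{s+1}(G_\alpha)\le\sigma_*$ for every node.

**Uniform sampling.** Let $U_\alpha$ hold $s$ leading left singular vectors of $G_\alpha$. The coherence $\zeta_\alpha$ is the largest squared norm of a row of $U_\alpha$. For $0<\delta<1/2$, we assume that each node either uses all its rows or satisfies

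$$\ell\ge10\,n_\alpha\zeta_\alpha\ln\frac{2sN}{m\delta}. \tag{5}$$

This is the hypothesis of [11, Theorem 1], with failure probability $\delta m/N$ per node. That statement prints the number of columns where row sampling calls for the number of rows. Since $|\alpha|\le n_\alpha$, a counterexample satisfying (5) also satisfies the printed condition.

**Growth of the weights.** Define

$$\lambda=\max_{\alpha}\max_{j\in\alpha}\|W_\alpha e_j\|.$$

Skeleton points represent themselves, and each column of $Q_\alpha$ has absolute sum at most $fs$. Therefore $1\le\lambda\le(fs)^D$.

**THEOREM 1.** *Assume (5). With probability at least $1-2\delta$,*

$$\boxed{\ \|K-\tilde K\|_F\le\frac{4f\lambda}{\sqrt\delta}\,\sqrt N\;c_{id}\,\gamma(s+1)\,\sigma_{s+1}(K).\ } \tag{6}$$

*On the same event, $\epsilon_A/\|w\|$ is at most the right side of (6) for every $w\neq0$.*

The proof is in §6.

**This bound for random weights.** Let $w$ be independent of the samples, with $\mathbb E\,ww^T=I$. The standard normal weights in the matrix error experiments of [11] are an example. Then $\mathbb E_w\epsilon_A^2=\|K-\tilde K\|_F^2$ and $\mathbb E\|w\|^2=N$, so (6) becomes

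$$(\mathbb E_w\epsilon_A^2)^{1/2}\le\frac{4f\lambda}{\sqrt\delta}\,c_{id}\,\gamma(s+1)\,\sigma_{s+1}(K)\,(\mathbb E\|w\|^2)^{1/2}.$$

Whenever $4f\lambda/\sqrt\delta\le D$, this gives (1) in mean square, even with $c_{samp}$ deleted.

## 4. COUNTEREXAMPLES

**The Gaussian kernel.** Let $\mathcal K(x,y)=\exp(-\|x-y\|^2/2h^2)$. To split a node, ASKIT takes a point farthest from its center and then a point farthest from that one. It cuts at the median along the line joining them [10, §2.2].

**THEOREM 2.** *Let $h>0$, $N\ge8$, and $s\le N/4$. There are $N$ points and a vector $w\neq0$ such that, for every $\ell$, every outcome of the sampling, and every choice of IDs,*

$$\epsilon_A\ge\frac{e^{-1/h^2}}{18}\sqrt{\frac Ns}\;\sigma_{s+1}(K)\,\|w\|>0.$$

*For $s=1$, every node has $n_\alpha\zeta_\alpha\le\frac94e^{2/h^2}$.*

Fix $h$, $m\ge2$, and $\delta$, and let $s=1$. If $\ell/\log^2N\to\infty$, then (5) holds for large $N$, while $(c_{samp}+c_{id})D=o(\sqrt N)$. Hence (1) fails for every outcome of the sampling, so conditioning on successful sampling does not help.

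For a concrete case, take $h=2$, $m=2$, $N=2^{32}$, and $\ell=N/2$. The error exceeds $2800\,\sigma_2(K)\|w\|$, whereas (1) allows less than $1900\,\sigma_2(K)\|w\|$.

**Small samples.** When $\ell$ is small, the term $c_{samp}D$ can absorb a factor $\sqrt N$. It cannot absorb the growth of the weights.

**THEOREM 3.** *Fix $\delta$, let $s=2$ and $m=4$, and use maximum-volume IDs on a given balanced tree. For large $D$, there are a positive definite $K$ and a coordinate vector $w$ with the following property. If $90\ln(N/\delta)\le\ell\le\sqrt N$, then (5) holds and, with probability $1-o(1)$ as $D\to\infty$,*

$$\epsilon_A>\tfrac1{20}(3/2)^D\,\sigma_*\|w\|.$$

Here (1) allows only $O(2^{D/2}D)\,\sigma_*\|w\|$. Since $3/2>\sqrt2$, it fails again.

### 4.1 Discussion

For $s=f=1$ we have $\lambda=1$. With $m$ and $\delta$ fixed, Theorem 1 gives $\|K-\tilde K\|=O(\sqrt N\log N)\,\sigma_*$, and Theorem 2 shows that this is sharp up to the logarithm. Theorem 3 shows that (6) would be false without $\lambda$.

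The examples correspond to two gaps in the proof of [11, Theorem 3]. First, after equation (19) there, two residuals placed side by side are bounded by the larger of their norms. The true norm can be $\sqrt2$ times larger, which over $D$ levels amounts to $\sqrt{N/m}$. Second, a parent's residual acts on its children's skeleton weights, and the size of those weights is omitted.

## 5. CONCLUSIONS

The constant $c_{id}$ of March et al. counts one leaf and one ID per level. This is the right count for a single source point, and working one source at a time gives a short error analysis. A bound for arbitrary weights must also allow for errors from different sources to align and for skeleton weights to grow. It remains to find conditions on the kernel and the data that keep $\lambda$ small.

## 6. APPENDIX

Besides the specification (2) of the ID, the proof of Theorem 1 uses one outside result, the matrix Chernoff bound for row sampling [12, Theorem 2.2 and Lemma 3.4]. Let $U\in\mathbb R^{n\times s}$ have orthonormal columns and squared row norms at most $\zeta$. If $T$ is a uniformly random set of $t$ rows, then

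$$\mathbb P\Big\{\sigma_s(U_T)^2<\frac t{2n}\Big\}\le s\,(2/e)^{t/(2n\zeta)}\le s\,e^{-t/(10n\zeta)}.$$

Call the sampling *good* if $\sigma_s((U_\alpha)_{T_\alpha})^2\ge|T_\alpha|/(2n_\alpha)$ at every node. This is automatic at a node that uses all its rows. There are fewer than $2N/m$ nodes, so by (5) the sampling is good with probability at least $1-\delta$.

The *residual* of a node is $R_\alpha=K(\alpha^c,C_\alpha)(I-Q_\alpha)$.

**LEMMA 4.** *Let $\alpha$ have $q$ candidates. There is a random variable $r_\alpha\ge0$ such that $\|R_\alpha\|\le r_\alpha$ when the sampling is good, and*

$$\mathbb E\,r_\alpha^2\le16f^2\big(1+qs(q-s)\big)\sigma_*^2.$$

PROOF. If $q=s$, then $R_\alpha=0$ and we take $r_\alpha=0$. Otherwise, drop the subscript $\alpha$ and put

$$A=K(\alpha^c,C),\qquad F=(I-UU^T)A,\qquad t=|T|.$$

Since $A$ consists of columns of $G$, we have $\|F\|\le\sigma_*$. Since $A_T-F_T=U_TU^TA$ has rank at most $s$, we have $\sigma_{s+1}(A_T)\le\|F_T\|$.

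Let $y=(I-Q)x$ for a unit vector $x$. By (2) and (3), $\|y\|\le\theta_q$ and

$$\|U_TU^TAy\|\le\|A_Ty\|+\|F_Ty\|\le2\theta_q\|F_T\|.$$

When the sampling is good, it follows that

$$\|Rx\|^2=\|U^TAy\|^2+\|Fy\|^2\le\theta_q^2\Big(\frac{8n}t\|F_T\|_F^2+\sigma_*^2\Big).$$

Define $r^2$ to be the right side, for every outcome of the sampling. The matrix $F$ depends only on samples drawn below $\alpha$, so it is independent of $T$. Therefore $\frac nt\,\mathbb E\|F_T\|_F^2=\mathbb E\|F\|_F^2\le q\sigma_*^2$. With $p=s(q-s)\ge1$, we obtain

$$\mathbb E\,r^2\le f^2(1+p)(1+8q)\,\sigma_*^2\le16f^2(1+qp)\,\sigma_*^2,$$

because $16(1+qp)-(1+p)(1+8q)=14+(8q-1)(p-1)>0$. □

PROOF OF THEOREM 1. Fix a point $j$, and let $\alpha_1\supset\dots\supset\alpha_D$ be the nodes containing it. Put $z_{D+1}=e_j$ and $z_k=W_{\alpha_k}e_j=Q_{\alpha_k}z_{k+1}$. Then

$$(K-\tilde K)e_j=\sum_{k=1}^DR_{\alpha_k}z_{k+1}. \tag{7}$$

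Indeed, entry $i$ of the $k$th term is $(Kz_{k+1}-Kz_k)_i$ if $i\notin\alpha_k$, and is zero otherwise. If $i\in\alpha_D$, both sides vanish. If not, let $k$ be the least index with $i\notin\alpha_k$. The sum telescopes to $(Ke_j-Kz_k)_i$, which equals $K_{ij}-\tilde K_{ij}$ by (4).

Set $\rho_j=\sum_kr_{\alpha_k}$. When the sampling is good, (7) gives

$$\|K-\tilde K\|_F^2\le\lambda^2\sum_j\rho_j^2.$$

One node on the path has $m$ candidates, and the others have $2s$. By Lemma 4 and Minkowski's inequality, $(\mathbb E\rho_j^2)^{1/2}\le4fc_{id}\sigma_*$. By Markov's inequality, $\sum_j\rho_j^2\le N(4fc_{id}\sigma_*)^2/\delta$ with probability at least $1-\delta$. Intersecting this event with good sampling proves (6). Finally, $\epsilon_A\le\|K-\tilde K\|_F\|w\|$. □

We now verify the counterexamples.

PROOF OF THEOREM 2. Put $n=N/2$, $a=e^{-1/h^2}$, and $b=1-a$. Choose $c>0$ so small that $g=e^{-2c^2/h^2}$ satisfies $n(1-g)\le b$. In particular, $g\ge2/3$. Take the points

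$$\pm(ce_0+e_j)\in\mathbb R^{n+1},\qquad j=1,\dots,n.$$

The farthest point from each is its antipode, and two points have positive inner product exactly when they have the same sign. The root therefore splits the points by sign. In this ordering,

$$K=\begin{bmatrix}bI+a\mathbf 1\mathbf 1^T&G\\ G&bI+a\mathbf 1\mathbf 1^T\end{bmatrix},\qquad G=ga(\mathbf 1\mathbf 1^T-bI).$$

Subtracting the constant matrix with entries $ga$ leaves a matrix of norm at most $b+gab+an(1-g)\le3b$. Thus $\sigma_{s+1}(K)\le3b$. Also $\sigma_{s+1}(K)>0$, because a Gaussian kernel matrix on distinct points is positive definite.

Let $w$ be $1$ on the positive half and $0$ on the negative half. By (4), the error on the negative half is $Gy$, where $y=\mathbf 1-z$ and $z$ is supported on the skeleton $S$ of the positive half. Put $t=\mathbf 1^Ty$, so that $t-\sum_{j\in S}y_j=n-s$. Using $n-2b\ge b^2$ and then Cauchy–Schwarz,

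$$\frac{\|Gy\|^2}{(ga)^2}=(n-2b)t^2+b^2\|y\|^2\ge b^2\Big(t^2+\sum_{j\in S}y_j^2\Big)\ge\frac{b^2(n-s)^2}{s+1}.$$

Since $\|w\|=\sqrt n$ and $s\le n/2$,

$$\frac{\epsilon_A}{\|w\|}\ge\frac{gab}4\sqrt{\frac Ns}\ge\frac a{18}\sqrt{\frac Ns}\;\sigma_{s+1}(K).$$

All entries of $G_\alpha$ lie in $[ga^2,a]$. By Perron–Frobenius, its leading left singular vector is a positive combination of its columns. The entries of that vector thus differ by a factor of at most $1/(ga)$. For $s=1$, this gives $n_\alpha\zeta_\alpha\le9/(4a^2)$. □

PROOF OF THEOREM 3. The vectors $u_i=\big((2/3)^i,(-5/3)^i\big)^T$ satisfy

$$u_{i-1}=\tfrac9{10}(u_i+u_{i+1}). \tag{8}$$

*The matrix.* Let $k=D-2$. Choose a leaf $\beta_0$ with successive ancestors $\beta_1,\dots,\beta_k$, so that $|\beta_k|=N/4$. Let $a_1,a_2$ be the standard basis of $\mathbb R^2$, and let $\eta>0$ be sufficiently small in terms of $D$. Assign a vector of norm at most one to each point:

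- Each leaf outside $\beta_k$ receives $a_1,a_1,a_2,a_2$.
- Each leaf inside $\beta_k$ receives $\eta^2a_1,\eta^2a_2,0,0$.
- Replace the two zeros in $\beta_0$ by $\eta u_0,\eta u_1$. For $1\le i\le k$, replace one zero in $\beta_i\setminus\beta_{i-1}$ by $\eta u_{i+1}$. Call these vectors *special*.

Let $V$ be the $2\times N$ matrix of assigned vectors. Let $j$ carry $\eta u_0$, let $j'$ carry $\eta u_{k+1}$, and let $p$ lie in the sibling of $\beta_k$. For small $\tau\in(0,1]$, set

$$K=NI+V^TV+\tau(e_pe_{j'}^T+e_{j'}e_p^T),\qquad w=e_j.$$

The eigenvalues of $K$ lie in $[N-1,2N+1]$, so $\sigma_3(L_\alpha)\ge N-1$. Also $\sigma_3(G_\alpha)\le\tau$. Hence $\sigma_*\le3\tau$.

*The samples.* At $\tau=0$, each $G_\alpha$ has rank two and the same column space as $V(:,\alpha^c)^T$. The leaves outside both $\alpha$ and $\beta_k$ contain at least $N/4$ points, so

$$V(:,\alpha^c)V(:,\alpha^c)^T\succeq(N/8)I.$$

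This gives $\zeta_\alpha\le8/N$. By continuity, $\zeta_\alpha\le9/N$ for small $\tau$, and (5) follows.

Except with probability at most $N(5/8)^\ell+2D\ell/N=o(1)$, every node $\alpha\subseteq\beta_k$ samples points carrying both $a_1$ and $a_2$, and no such node containing $j'$ samples $p$. Assume this event. Then each node $\alpha\subseteq\beta_k$ has

$$K(T_\alpha,C_\alpha)=V(:,T_\alpha)^TV(:,C_\alpha),$$

with $V(:,T_\alpha)$ of rank two. Its ID is exact and selects two candidate vectors with the largest absolute determinant. In particular, $VW_{\beta_k}e_j=Ve_j$.

*The skeletons.* By induction, each of these skeletons spans $\mathbb R^2$. Two special vectors have determinant of order $\eta^2$. A special vector and a nonzero ordinary one have determinant of order $\eta^3$. Two ordinary ones have determinant at most $\eta^4$ in absolute value.

Thus the node $\beta_i\setminus\beta_{i-1}$ retains its special vector. If $\beta_{i-1}$ retains $\eta u_{i-1},\eta u_i$, then $\beta_i$ chooses two of $\eta u_{i-1},\eta u_i,\eta u_{i+1}$. It chooses the last two, because by (8) the other pairs have $9/10$ of their absolute determinant. So $\beta_k$ retains $\eta u_k,\eta u_{k+1}$.

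The skeleton weights $\xi,\xi'$ of $\beta_k$ therefore solve $u_0=\xi u_k+\xi'u_{k+1}$, which gives

$$\xi'=\tfrac37\big((3/2)^k-(-3/5)^k\big).$$

By (4) and $VW_{\beta_k}e_j=Ve_j$, we have $\tilde K_{pj}-K_{pj}=\tau\xi'$. For large $D$,

$$\epsilon_A\ge\tau\xi'>\tfrac3{20}(3/2)^D\tau\ge\tfrac1{20}(3/2)^D\sigma_*.\qquad\square$$
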